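# Phases, Exponential Forgetting, and Likelihood Limits in Geometrically Ergodic Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hidden Markov models on general state spaces. The hidden chain is geometrically ergodic, and the observations have conditional densities which may vanish, or more generally satisfy an asymptotic absolute continuity condition. No stability of the filter is assumed. We show that: (i) started from a law with a square integrable density, the prediction filter approaches at an exponential rate the convex hull of finitely many mutually singular stationary filters, the *phases*; (ii) under differentiability in quadratic mean, the local likelihood ratio converges to a mixture of Gaussian likelihood ratios, one for each phase, and we determine which mixtures occur for a stationary model; (iii) the stationary model is then locally asymptotically normal if and only if the gradient of the filter is $o(\sqrt n)$; (iv) under further smoothness, moment, ergodicity and identifiability conditions, the same mixture governs the maximum likelihood estimator, the likelihood ratio test and the posterior distribution.

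**Key words.** HMM, Prediction filter, Exponential forgetting, Degenerate observations, Limit experiment, Maximum likelihood.

## 1. Introduction

Likelihood theory for hidden Markov models (HMMs) usually starts from conditions which force the filter to forget its initial law. Our purpose is to find out what the filter can fail to forget when these conditions are removed, and what the likelihood then converges to.

Let $E$ and $F$ be standard Borel spaces. The model consists of hidden states $\{X_n,n\ge0\}$ in $E$ and observations $\{Y_n,n\ge1\}$ in $F$, such that:

- Given the past, the pair $(Y_n,X_n)$ has law $\Pi(X_{n-1};dy,dx')$, for a fixed kernel $\Pi$. Thus $\{X_n\}$ is a Markov chain with kernel $Q(x,dx')=\Pi(x;F,dx')$.
- Under $\mathbf P_p$ the state $X_0$ has law $p$, and under $\mathbf P_x$ it equals $x$.

We write $Y_{m:n}=(Y_m,\dots,Y_n)$. The symbol $\mathcal L(\cdot\mid\cdot)$ denotes a conditional law, $\|\cdot\|$ the total variation norm, and $^*$ transposition. The *prediction filter* $p_n$ is the law of $X_n$ given $Y_{1:n}$ under $\mathbf P_p$. It satisfies
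$$p_n=f[Y_n,p_{n-1}],\qquad p_0=p,$$
where $f[y,p]$ is a jointly measurable version of the law of $X_1$ given $Y_1=y$ under $\mathbf P_p$.

**Example 1.1** (Densities Which May Vanish). Let $\Pi(x;dy,dx')=g(x,y,x')\lambda(dy)Q(x,dx')$, with $g\ge0$ and $\lambda$ $\sigma$-finite. In the model of Le Gland and Mevel [LM], $E$ is finite, and $g$ is positive and does not depend on $x'$. Zeros of $g$ are needed for bounded noise or for quantized states.

**Example 1.2** (Partially Observed Chains). Suppose that, for some $r$, the laws of $(Y_{1:r},X_r)$ under the $\mathbf P_x$ are dominated by a single $\sigma$-finite measure. This covers any measurable function of a chain which has a transition density.

**Assumption A.** There are an invariant law $\mu$, a finite function $V$ with $\mu(V)<\infty$, and $\rho_0<1$, such that $\|Q^n(x,\cdot)-\mu\|\le V(x)\rho_0^n$ for all $x$ and $n$.

Let $\mathbf P$ be the stationary law, with time indexed by $\mathbb Z$, and let $Y=(Y_n)_{n\in\mathbb Z}$. This law is ergodic. Conditional laws refer to $\mathbf P$, and $\sigma$-fields are completed. If $p\ll\mu$, we realize $\mathbf P_p$ as $\frac{dp}{d\mu}(X_0)\,\mathbf P$.

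**Assumption B.** Let $\sigma_n$ be the expected mass of the singular part of $\mathcal L(X_0,X_n\mid Y_{1:n})$ with respect to the product of its two marginals. Then $\sigma_n\to0$.

**Remark 1.3.** Under Assumption A, both examples satisfy Assumption B. Indeed, a measure dominated by a product measure is dominated by the product of its own marginals. In Example 1.2 this gives $\sigma_n=0$ for $n\ge r$. In Example 1.1, remove the event that $(X_0,X_n)$ lies in a $\mu\otimes\mu$-null set carrying the singular part of its law. What remains of the law of $(X_0,X_n,Y_{1:n})$ is dominated by $\mu\otimes\mu\otimes\lambda^{\otimes n}$, so that $\sigma_n\le\mu(V)\rho_0^n$.

Assumptions A and B are in force throughout. The first part of the paper deals with the filter.

**Phases.** Theorem 2.1 shows that, given the observations, the remote past of the hidden chain reduces to a choice among $k$ equally likely *phases*, where $k$ is finite and deterministic. The filters of the different phases are mutually singular, yet they predict the observations identically.

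**Exponential forgetting.** Theorem 3.1 shows that, for initial laws with a density in $L^2(\mu)$, everything except the weights of the phases is forgotten exponentially fast.

The second part deals with a parametric model which is differentiable in quadratic mean.

**Limit of the likelihood.** Theorem 4.1 shows that the local likelihood ratio of the stationary model converges to
$$L(u)=\frac1k\sum_{i=1}^k\exp\{u^*\Delta^i-\tfrac12u^*Iu\}.$$
Here $(\Delta^1,\dots,\Delta^k)$ is a centered Gaussian vector whose law is invariant under a transitive group of permutations, and $I$ is the covariance of each $\Delta^i$. Every such limit occurs (Proposition 4.2).

**Gradient of the filter.** Theorem 5.1 shows that the gradient of the filter, divided by $\sqrt n$, measures the differences between the $\Delta^i$. This gives a necessary and sufficient condition for local asymptotic normality (LAN). When LAN fails the score is still asymptotically normal, but the Fisher information rate is smaller than $I$. It can vanish while $I$ is nonsingular.

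**Estimation.** Under the additional Assumption D, Theorem 6.1 describes the maximum likelihood estimator (MLE), the likelihood ratio test and the posterior distribution.

Le Gland and Mevel [LM] prove exponential forgetting and geometric ergodicity for the filter and its gradient, with the asymptotics of the score as a goal. LAN is proved for finite state spaces by Bickel and Ritov [BR]. Asymptotic normality of the MLE is proved for finite state spaces in [BRR], and for transition densities bounded above and below in [JP] and [DMR]. For general models, Douc, Moulines, Olsson and van Handel [DMOV] prove consistency and leave the limit law open.

Van Handel [V] proves that the filter of an ergodic chain forgets when the observation densities are positive, but obtains no rate. On noncompact spaces, the rates in [DFMP] require conditions on both the chain and the observation densities. Kaijser [K] found that forgetting can fail when densities vanish. Chigansky and van Handel [CV] characterize this failure on finite or countable state spaces. To our knowledge, neither the structure of the failure on general spaces nor the limit experiment has been determined before.

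Several ideas are borrowed. The filter conditioned on the remote past goes back to Kunita, and we use it as in [V] and [CV]. The integer $k$ is an analogue of the class degree of Allahbakhshi and Quas [AQ] in symbolic dynamics. Exterior products were used for filters by Atar and Zeitouni [AZ], and our cancellation of paths follows Karlin and McGregor [KM]. The observed likelihood ratio is treated as a conditional expectation of the complete one, as in [LY] and [BR]. The passage to estimators follows Ibragimov and Has'minskii [IH].

Unlike those of [LM], our constants are not explicit. Also, the kernel $\Pi$ is correctly specified, except in Corollary 3.3.

## 2. Phases of the Prediction Filter

Let $\mathcal R_n=\bigcap_r\sigma(X_{\le-r},Y_{\le n})$, and define
$$q_n=\mathcal L(X_n\mid\mathcal R_n),\qquad \bar p_n=\mathcal L(X_n\mid Y_{\le n}),\qquad b_n=\mathbf E\|\mathcal L(X_n\mid X_0,Y_{1:n})-q_n\|.$$

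**Theorem 2.1.** *Under Assumptions A and B, $b_n\to0$. Moreover, there exist an integer $k\ge1$, random laws $p_0^1,\dots,p_0^k$ which are functions of $Y_{\le0}$, and a random index $\kappa$, with the following properties. If $p_n^i=f[Y_n,p_{n-1}^i]$, then for any $n\ge0$:*

(i) *$\kappa$ is uniform on $\{1,\dots,k\}$ and independent of $Y$;*

(ii) *$q_n=p_n^\kappa=\mathcal L(X_n\mid Y_{\le n},\kappa)$;*

(iii) *there is a partition $A_n^1,\dots,A_n^k$ of $E$, depending on $Y_{\le n}$, such that $p_n^i(A_n^i)=1$.*

We call $\kappa$ the *phase*. By (iii) it is a function of $(X_n,Y_{\le n})$. By (i), all the $p_n^i$ give the same law to the future observations, and their average is $\bar p_n$. Together with (2) below, this yields
$$\lim_{n\to\infty}\mathbf E\|\mathcal L(X_n\mid X_0,Y_{1:n})-\mathcal L(X_n\mid Y_{1:n})\|=2\Big(1-\frac1k\Big).$$

**Remark 2.2.** Suppose that for any $x,x'$ there is an $n$ for which the laws of $(Y_{1:n},X_n)$ under $\mathbf P_x$ and $\mathbf P_{x'}$ are not mutually singular. Then $k=1$, since otherwise (iii) makes these laws singular for all $n$, for $p_0^1$-a.e. $x$ and $p_0^2$-a.e. $x'$. This covers positive densities in Example 1.1, and any function of a chain with a positive transition density.

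Assumption B cannot be dropped. If the $X_n$ are independent and uniform on the circle, and $Y_n=X_n-X_{n-1}$, there is a continuum of phases.

We use repeatedly the following consequence of the triangle inequality. For two laws $m,m'$ of a pair $(\xi,\zeta)$,
$$\int m(d\zeta)\,\|m(\cdot\mid\zeta)-m'(\cdot\mid\zeta)\|\le2\|m-m'\|.\tag{1}$$

**Lemma 2.3.** *We have $b_n\to0$, $q_0\ll\bar p_0$ a.s., and*
$$\mathbf E\|\mathcal L(X_r\mid Y_{1:r})-\bar p_r\|\to0.\tag{2}$$

**Proof.** Fix $n$. Let $\mathcal H=\sigma(Y_{1-n:0})$, $\mathcal H'=\sigma(X_{\le-n},Y_{\le0})$ and $\nu=\mathcal L(X_0\mid\mathcal H)$. By definition of $\sigma_n$, the kernel $\mathcal L(X_0\mid\mathcal H')$ is the sum of $v(\omega,x)\nu(dx)$ and a nonnegative remainder of expected mass $\sigma_n$.

For $\mathcal H\subset\mathcal F\subset\mathcal H'$, let $v_{\mathcal F}$ be the conditional expectation of $v$ given $\mathcal F$ and $x$, under $\mathbf P(d\omega)\nu(dx)$. Then $\mathcal L(X_0\mid\mathcal F)$ is $v_{\mathcal F}\nu$ plus a remainder of the same expected mass. If $\mathcal F_r$ is a monotone sequence of such $\sigma$-fields with limit $\mathcal F$, martingale convergence gives
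$$\limsup_{r\to\infty}\mathbf E\|\mathcal L(X_0\mid\mathcal F_r)-\mathcal L(X_0\mid\mathcal F)\|\le2\sigma_n.$$
Apply this to $\sigma(X_{\le-r},Y_{\le0})$ and to $\sigma(Y_{1-r:0})$, and let $n\to\infty$. This proves the two limits.

Finally, $v_{\mathcal R_0}$ vanishes almost everywhere on the set where $v_{\sigma(Y_{\le0})}$ does. Hence the singular part of $q_0$ with respect to $\bar p_0$ has expected mass at most $\sigma_n$, for every $n$. ∎

The time-reversed model also satisfies Assumption B, hence (2). Let $\varepsilon_r\to0$ bound the left side of (2) in both directions of time. The Markov property and (1) give, for $n\ge2r$,
$$\begin{aligned}\mathbf E\|\mathcal L(X_{r:n}\mid Y_{1:n})-\mathcal L(X_{r:n}\mid Y_{\le n})\|&\le2\varepsilon_r,\\ \mathbf E\|\mathcal L(X_{r:n-r}\mid Y_{1:n})-\mathcal L(X_{r:n-r}\mid Y)\|&\le4\varepsilon_r.\end{aligned}\tag{3}$$

**Proof of Theorem 2.1.** By Lemma 2.3 and (1), the filter recursion passes to the limit, so that $q_n=f[Y_n,q_{n-1}]$. Let $\tau=(q_n)_{n\in\mathbb Z}$. It is a function of $(Y,X_{\le-r})$ for every $r$, and it is measurable for $\mathcal R_0\vee\sigma(Y)$. Put
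$$\nu_n=\mathcal L(X_n\mid Y,\tau),\qquad\bar\nu_n=\mathcal L(X_n\mid Y).$$
The laws $\nu_0$ and $\bar\nu_0$ are the Bayes updates of $q_0$ and $\bar p_0$ by $Y_{>0}$. In particular $\nu_0\ll\bar\nu_0$.

*Step 1. The law of $\tau$ given $Y$.* Let $X'$ be a copy of $X$, independent of $X$ given $Y$, and let $\tau'$ be the corresponding copy of $\tau$. Given $Y$ the states form a Markov chain. Hence the law of $(Y,\tau,X_{\ge-n})$ has density
$$U_n=\frac{d\nu_{-n}}{d\bar\nu_{-n}}(X'_{-n})$$
with respect to the law of $(Y,\tau,X'_{\ge-n})$.

The sequence $U_n$ is a nonnegative martingale, and by stationarity its law does not depend on $n$. Strict concavity of the square root gives $U_n=U_0$ for all $n$. Therefore $U_0$ is the density of the law of $(Y,\tau,X)$ with respect to that of $(Y,\tau,X')$.

It follows that, given $Y$, the law of $(\tau,\tau)$ is dominated by the product law of $(\tau,\tau')$. So $\mathcal L(\tau\mid Y)$ is purely atomic, and $U_0=\mathbf 1_{[\tau'=\tau]}/W$, where $W$ is the conditional mass of the atom $\tau$. The variable $W$ is shift invariant, hence constant. Thus there are $k$ atoms of mass $1/k$, for a deterministic $k$.

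Since $U_0$ depends on $X'$ only through $X_0'$, the values of $\nu_0$ on different atoms are mutually singular. Different atoms therefore have different values of $q_0$. Consequently $\Gamma=\mathcal L(q_0\mid Y)$ is uniform on $k$ points.

*Step 2. These points depend only on $Y_{\le0}$.* Let $\Gamma_0=\mathcal L(q_0\mid Y_{\le0})$. Since $q_0\ll\bar p_0$, the law of $(q_0,Y_{>0})$ given $Y_{\le0}$ is dominated by the product of its marginals. Hence $\Gamma\ll\Gamma_0$, and the $k$ atoms of $\Gamma$ are atoms of $\Gamma_0$.

Let $W_n$ be the mass which $\mathcal L(q_n\mid Y_{\le n})$ gives to the realized value $q_n$. As $q_n$ is a function of $(q_0,Y_{1:n})$, $W_n$ is at least the mass which $\mathcal L(q_0\mid Y_{\le n})$ gives to $q_0$. The latter tends to $1/k$, by martingale convergence on each of the countably many atoms of $\Gamma_0$. The sequence $W_n$ is stationary, so $W_0\ge1/k$ a.s.

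Thus $\Gamma_0$ is carried by atoms of mass at least $1/k$, and it has at least $k$ atoms. Therefore $\Gamma_0=\Gamma$. Number the atoms measurably as $p_0^1,\dots,p_0^k$, and define $\kappa$ by $q_0=p_0^\kappa$. This proves (i) and (ii).

*Step 3. Singularity.* Fix $Y_{\le0}$. The laws of $(X_0,Y_{>0})$ under the $\mathbf P_{p_0^i}$ have the same second marginal, and mutually singular conditional laws by Step 1. They are therefore mutually singular, and so are the $p_0^i$. By stationarity, (iii) holds for every $n$. ∎

Let $\mathcal G_n=\sigma(Y_{\le n},q_n)$, which equals $\sigma(Y_{\le n},\kappa)$ for $n\ge0$. This is a stationary filtration, and it increases to the shift invariant $\sigma$-field $\mathcal T=\sigma(Y,\kappa)$. Write
$$\beta(\xi,\zeta\mid\mathcal F)=\mathbf E\|\mathcal L(\xi,\zeta\mid\mathcal F)-\mathcal L(\xi\mid\mathcal F)\otimes\mathcal L(\zeta\mid\mathcal F)\|.$$
Adding $X_{\le0}$ to $\mathcal G_n$ changes the conditional law of $(X_{\ge n},Y_{>n})$ by $b_n$ in mean. With (1), this gives
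$$\beta(X_{\le0},Y_{>n}\mid\mathcal G_n)\le b_n,\qquad\beta(X_{\le0},X_{\ge n}\mid\mathcal T)\le2b_n.\tag{4}$$

## 3. Exponential Forgetting for the Prediction Filter

From now on, $C<\infty$ and $\rho<1$ denote constants which may change from line to line.

**Theorem 3.1.** *Under Assumptions A and B, $b_n\le C\rho^n$. Moreover, if $p=\varphi\mu$ with $\varphi\in L^2(\mu)$, then*
$$\mathbf E_p\Big\|p_n-\sum_{i=1}^kp_n(A_n^i)\,p_n^i\Big\|\le C\|\varphi\|_2\,\rho^n.$$

The weights themselves cannot be forgotten, since every convex combination of the $p_n^i$ with constant weights solves the filter recursion.

**Corollary 3.2.** *If $k=1$, then for $p$ as above and any measurable $h(x,y,q)$ which is bounded by one and $1$-Lipschitz in $q$,*
$$|\mathbf E_p\,h(X_n,Y_n,p_n)-\mathbf E\,h(X_0,Y_0,q_0)|\le C\|\varphi\|_2\,\rho^n.$$
*If $k\ge2$, the extended chain $(X_n,Y_n,p_n)$ has more than one invariant law.*

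**Proof.** Let $k=1$, $l=\lfloor n/2\rfloor$ and $p_n'=\mathcal L(X_n\mid Y_{l+1:n})$. By Theorem 3.1 and the Cauchy–Schwarz inequality, $p_n'$ is exponentially close in mean to $q_n$ under $\mathbf P$, and to $p_n$ under $\mathbf P_p$. The two expectations of $h(X_n,Y_n,p_n')$ differ by at most
$$\|pQ^l-\mu\|\le\|\varphi\|_2\,(2\mu(V)\rho_0^l)^{1/2}.$$
If $k\ge2$, the sequences $q_n$ and $\bar p_n$ give two stationary versions of the extended chain. Their laws differ, because $\bar p_0$ is a conditional expectation of $q_0$ and is not equal to it. ∎

For laws $\alpha_0,\dots,\alpha_k$ on $E$, let $\alpha_0\wedge\dots\wedge\alpha_k$ be the signed measure on $E^{k+1}$ which gives mass $\det(\alpha_i(A_j))$ to $A_0\times\dots\times A_k$. Note that $\|\alpha_0-\alpha_1\|\le\|\alpha_0\wedge\alpha_1\|$.

**Corollary 3.3** (Misspecified Model). *Let $Z_n$ be the norm of the exterior product of $k+1$ filters at time $n$, whose initial densities with respect to $\mu$ are bounded above and away from zero. Then $\mathbf EZ_n=O(\rho^n)$, where $\rho<1$ depends only on $\Pi$. Suppose that the observations follow another law $\mathbf P_\bullet$, under which $Y_{1:n}$ has density $R_n$ with respect to its law under $\mathbf P$. If $\limsup n^{-1}\log R_n\le H$ holds $\mathbf P_\bullet$-a.s. for a constant $H$, then*
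$$\limsup_{n\to\infty}\frac1n\log Z_n\le H+\log\rho,\qquad\mathbf P_\bullet\text{-a.s.}$$

Theorem 3.1 and Corollary 3.3 rest on the next proposition, which is proved in Appendix A. Given $Y_{1:n}$, the path $X_{0:n}$ is an inhomogeneous Markov chain, whose transition kernels do not depend on the initial law. Let $M$ be its kernel from time $0$ to time $n$. Call a random law $\alpha$ *admissible* if drawing $x$ from $\alpha$ gives a pair $(x,Y_{1:n})$ whose law is dominated by that of $(X_0,Y_{1:n})$. This condition only serves to make the choice of versions immaterial.

**Proposition 3.4.** *There are events $B_n\in\sigma(X_{0:n},Y_{1:n})$, with $\mathbf P(B_n)\le C\rho^n$, such that for any admissible $\alpha_0,\dots,\alpha_k$, almost surely,*
$$\|\alpha_0M\wedge\dots\wedge\alpha_kM\|\le C\rho^n+C\sum_{i=0}^k\Phi(\alpha_i).$$
*Here $\Phi(\alpha)$ is the probability of $B_n$ for the conditional chain started from $\alpha$.*

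**Proof of Theorem 3.1.** For $1\le i\le k$ take $\alpha_i=\mathcal L(X_0\mid Y_{\le n},\kappa=i)$. Then $\alpha_iM=p_n^i$ and $\mathbf E\Phi(\alpha_i)\le k\mathbf P(B_n)$. Evaluating the determinant on the sets $A\times A_n^1\times\dots\times A_n^k$ gives, for any law $\nu$,
$$\Big\|\nu-\sum_i\nu(A_n^i)p_n^i\Big\|\le\|\nu\wedge p_n^1\wedge\dots\wedge p_n^k\|.$$

First take $\alpha_0=\delta_{X_0}$. Then $\alpha_0M$ is carried by $A_n^\kappa$, and $\mathbf E\Phi(\alpha_0)=\mathbf P(B_n)$. This proves $b_n\le C\rho^n$.

Next let $\alpha_0$ be the law of $X_0$ given $Y_{1:n}$ under $\mathbf P_p$. Then $\alpha_0M=p_n$ and $\mathbf E_p\Phi(\alpha_0)=\mathbf P_p(B_n)$. By the Cauchy–Schwarz inequality, each $\mathbf E_p\Phi(\alpha_i)$ is at most $\|\varphi\|_2(k\mathbf P(B_n))^{1/2}$. ∎

**Proof of Corollary 3.3.** If the initial densities lie in $[\delta,1/\delta]$, each term $\Phi(\alpha_i)$ is at most $\delta^{-2}\mathbf P(B_n\mid Y_{1:n})$. This proves the first claim. For any $\eta>0$ it follows that
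$$\mathbf P_\bullet\big[Z_n>\rho^ne^{(H+2\eta)n},\ R_n\le e^{(H+\eta)n}\big]=O(e^{-\eta n}),$$
and the Borel–Cantelli lemma applies. ∎

## 4. Limit of the Likelihood Ratio

Let $\Pi_\theta$ be defined for $\theta$ near $\theta_0\in\mathbb R^d$, with $\Pi_{\theta_0}=\Pi$. Assumptions A and B are required at $\theta_0$ only.

**Assumption C.** There is an $\mathbb R^d$-valued function $s(x,y,x')$, square integrable for $\mu(dx)\Pi(x;dy,dx')$, such that, as $t\to0$,
$$\int\mu(dx)\int\Big(\sqrt{d\Pi_{\theta_0+t}(x;\cdot)}-\big(1+\tfrac12t^*s(x,\cdot)\big)\sqrt{d\Pi(x;\cdot)}\Big)^2=o(|t|^2).$$

Put $s_j=s(X_{j-1},Y_j,X_j)$, $S_n=s_1+\dots+s_n$ and $J=\mathbf E[s_1s_1^*]$. Let the initial laws $p_\theta$ converge in total variation, as $\theta\to\theta_0$, to $p=p_{\theta_0}\ll\mu$. Denote by $L_n(u)$ the density of the absolutely continuous part of the law of $Y_{1:n}$ at $\theta_0+u/\sqrt n$, with respect to its law at $\theta_0$.

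**Theorem 4.1.** *Under Assumptions A, B and C, there exist:*

- *a centered Gaussian vector $\Delta=(\Delta^1,\dots,\Delta^k)$ in $(\mathbb R^d)^k$, whose law is invariant under a transitive group of permutations of $\{1,\dots,k\}$ and does not depend on $p$;*
- *functions $\Delta_n=(\Delta_n^1,\dots,\Delta_n^k)$ of $Y$;*
- *a probability vector $c=(c^1,\dots,c^k)$, which is a function of $Y$ and is uniform when $p=\mu$;*

*with the following properties. Under $\mathbf P_p$, the pair $(c,\Delta_n)$ converges in law to $(c,\Delta)$, with $\Delta$ independent of $c$. If $I$ is the common covariance of the $\Delta^i$, and*
$$\tilde L_n(u)=\sum_{i=1}^kc^i\exp\{u^*\Delta_n^i-\tfrac12u^*Iu\},$$
*then $L_n(u_n)-\tilde L_n(u)\to0$ in $\mathbf P_p$-probability whenever $u_n\to u$.*

Let $L$ be defined like $\tilde L_n$, with $\Delta$ in place of $\Delta_n$. Since $\mathbf EL(u)=1$, the local alternatives are contiguous, and the local experiments converge to the experiment with likelihood ratio $L$. The conclusions also hold under any true initial law dominated by $p$, with $c$ distributed accordingly.

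**Proposition 4.2.** *Every centered Gaussian law on $(\mathbb R^d)^k$ which is invariant under a transitive permutation group $G$ occurs in Theorem 4.1, for a model with $E$ and $F$ finite.*

**Proof.** Let $E=\{1,\dots,k\}$, $Y_n=(\gamma_n,\xi_n)$ and $X_n=\gamma_n(X_{n-1})$. The permutation $\gamma_n$ is uniform on $G$, and independent of $\xi_n$ and of the past. At $\theta_0=0$, the $\xi_n\in(\mathbb R^d)^k$ are i.i.d., centered and finitely valued, with the prescribed covariance. For small $\theta$, give $\xi_n$ the density $1+\theta^*\xi^x$ with respect to this law when $X_{n-1}=x$.

The states are i.i.d., and Assumptions A, B and C hold. At $\theta_0$, the state $X_0$ is independent of $Y$ and determines the hidden path given $Y$. So it is the phase. On $[X_0=i]$ the likelihood ratio is $\prod_j(1+\theta^*D_j^i)$, where $D_j^i=\xi_j^{\gamma_{j-1}\cdots\gamma_1(i)}$.

Given the permutations, the vectors $(D_j^i)_{i\le k}$ are independent, bounded and centered. By invariance under $G$ they have the prescribed covariance. The central limit theorem concludes the proof. ∎

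**Example 4.3** (Zero Fisher Information). Let the $X_n$ be independent fair signs. Observe $X_{n-1}X_n$, as in [CV, Example 3.3], together with a sign $\xi_n$ of conditional mean $\theta X_{n-1}$, where $|\theta|\le\frac12$. The likelihood is even in $\theta$, so the Fisher information of $Y_{1:n}$ at $\theta_0=0$ vanishes for every $n$. Nevertheless $I=1$, and
$$L(u)=e^{-u^2/2}\cosh(u\Delta^1),\qquad\Delta^1\sim\mathcal N(0,1).$$

The proof of Theorem 4.1 uses the following conditional central limit theorem, which is proved in Appendix B.

**Proposition 4.4.** *Let $s$ be square integrable, with $\mathbf E[s_1\mid X_0]=0$. There are functions $\Delta_n^i$ of $Y_{\le n}$, and a matrix $0\le I\le J$, such that:*

(i) *$n^{-1/2}\mathbf E[S_n\mid\mathcal T,X_n]-\Delta_n^\kappa\to0$ in $L^2$;*

(ii) *$\mathcal L(n^{-1/2}S_n-\Delta_n^\kappa\mid\mathcal T)$ converges weakly, in probability, to $\mathcal N(0,J-I)$;*

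(iii) *after a renumbering of the phases which depends on $Y$ but not on $n$, $\Delta_n$ converges in law to a centered Gaussian vector $\Delta$. The convergence holds jointly with any fixed random variable, and $\Delta$ is independent of that variable. The law of $\Delta$ is invariant under a transitive group, and each $\Delta^i$ has covariance $I$.*

**Proof of Theorem 4.1.** *Step 1. The complete data.* We recall the classical expansion. Let $(1+W_j/2)^2$, with $W_j\ge-2$, be the likelihood ratio of the $j$th transition at $\theta_0+u_n/\sqrt n$. Assumption C gives
$$n\,\mathbf E|W_1-u^*s_1/\sqrt n|^2\to0.$$
Also, $-\mathbf E[W_1\mid X_0]$ is the squared Hellinger distance between the two kernels at $X_0$. Hence $n\mathbf E[W_1\mid X_0]\to-\frac14\mathbf E[(u^*s_1)^2\mid X_0]$ in $L^1$. In particular $\mathbf E[s_1\mid X_0]=0$.

By the ergodic theorem, $\max_j|W_j|\to0$ and $\sum_jW_j^2\to u^*Ju$ in probability, and
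$$\sum_jW_j=u^*S_n/\sqrt n-\tfrac14u^*Ju+o_{\mathbf P}(1).$$
The likelihood ratio $\Lambda_n$ of $(X_{0:n},Y_{1:n})$ therefore satisfies
$$\log\Lambda_n=u^*S_n/\sqrt n-\tfrac12u^*Ju+o_{\mathbf P_p}(1).$$

Under $\mathbf P_p$, the vector $S_n/\sqrt n$ converges in law to $\mathcal N(0,J)$. The limit law of $\Lambda_n$ thus has mean one. So $\Lambda_n$ is uniformly integrable, and the singular parts vanish in the limit. With $\Psi_a(z)=\min(a,\exp\{u^*z-\frac12u^*Ju\})$, we obtain
$$\lim_{a\to\infty}\limsup_{n\to\infty}\mathbf E_p\Big|L_n(u_n)-\mathbf E_p[\Psi_a(S_n/\sqrt n)\mid Y_{1:n}]\Big|=0.\tag{5}$$

*Step 2. The weights.* Let $\varphi=dp/d\mu$, and let $\psi_r=\mathbf E[\varphi(X_0)\mid Y_{>0},X_{\ge r}]$. This is a function of $(Y_{1:r},X_r)$. It is a reversed martingale, so it converges in $L^1$ to some $\psi$.

The limit is a function of $(Y,X_{\ge r})$ for every $r$. By (4) it is conditionally independent, given $\mathcal T$, of each $X_{\le l}$. Hence it is $\mathcal T$-measurable, and we may write $\psi=\psi^\kappa$, where the $\psi^i$ are functions of $Y$. Their average is $\mathbf E[\varphi(X_0)\mid Y_{>0}]$, as (6) below shows with $\Psi=1$, and this is positive $\mathbf P_p$-a.s. Put $c^i=\psi^i/\sum_l\psi^l$.

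*Step 3. Conditioning.* We claim that for any bounded Lipschitz function $\Psi$,
$$\mathbf E[\varphi(X_0)\Psi(S_n/\sqrt n)\mid Y_{1:n}]-\frac1k\sum_i\psi^i\int\Psi\,d\mathcal N(\Delta_n^i,J-I)\longrightarrow0\quad\text{in }L^1(\mathbf P).\tag{6}$$
Both terms are continuous in $\varphi\in L^1(\mu)$, uniformly in $n$, so we may take $\varphi$ bounded. Fix $r$, and make the following replacements in the first term.

1. Replace $S_n$ by $S_{n-r}-S_r$. The error is $o(1)$.
2. Replace $\varphi(X_0)$ by $\psi_r$. There is no error, by the Markov property.
3. Condition on $Y$ instead of $Y_{1:n}$. The error is $O(\varepsilon_r)$, by (3).
4. Replace $\psi_r$ by $\psi$, and restore $S_n$. The error is $O(\mathbf E|\psi_r-\psi|)+o(1)$.

We arrive at $k^{-1}\sum_i\psi^i\,\mathbf E[\Psi(S_n/\sqrt n)\mid Y,\kappa=i]$. Apply Proposition 4.4(ii), and let $n\to\infty$ and then $r\to\infty$. This proves (6).

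By the Bayes formula, $\mathbf E_p[\Psi_a(S_n/\sqrt n)\mid Y_{1:n}]$ now differs from $\sum_ic^i\int\Psi_a\,d\mathcal N(\Delta_n^i,J-I)$ by $o_{\mathbf P_p}(1)$. As $a\to\infty$,
$$\int\Psi_a\,d\mathcal N(z,J-I)\longrightarrow\exp\{u^*z-\tfrac12u^*Iu\},$$
locally uniformly in $z$. The theorem follows from (5) and Proposition 4.4(iii). ∎

## 5. Growth of the Linear Tangent Prediction Filter

In this section $p=\mu$. The score and the gradient of the filter are defined through Fisher's identity:
$$\dot\ell_n=\mathbf E[S_n\mid Y_{1:n}],\qquad w_n(A)=\mathbf E[(S_n-\dot\ell_n)\mathbf 1_A(X_n)\mid Y_{1:n}].$$
For a smooth finite-state model, $w_n$ is the derivative of $p_n$ studied in [LM], with $w_0=0$. Let $\bar\Delta_n$ and $\bar\Delta$ be the averages of the $\Delta_n^i$ and of the $\Delta^i$, and let $\bar I$ be the covariance of $\bar\Delta$.

**Theorem 5.1.** *Under Assumptions A, B and C, with $p=\mu$,*
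$$\frac{\dot\ell_n}{\sqrt n}-\bar\Delta_n\to0\ \text{ in }L^2,\qquad\mathbf E\Big\|\frac{w_n}{\sqrt n}-\frac1k\sum_{i=1}^k(\Delta_n^i-\bar\Delta_n)\,p_n^i\Big\|\to0.$$
*In particular, the score is asymptotically normal, and the Fisher information rate exists and equals $\bar I\le I$. The following are equivalent:*

(a) *the model is LAN at $\theta_0$;*

(b) *$\Delta^1=\dots=\Delta^k$ a.s.;*

(c) *$\bar I=I$;*

(d) *$\|w_n\|/\sqrt n\to0$ in probability.*

*They hold in particular when $k=1$.*

**Proof.** Let $v_n(A)=n^{-1/2}\mathbf E[S_n\mathbf 1_A(X_n)\mid Y_{1:n}]$. The variables $|S_n|^2/n$ are uniformly integrable, since they converge in law and their mean equals that of the limit. We may therefore replace $S_n/\sqrt n$ by a truncation of $(S_n-S_r)/\sqrt n$, and apply the first bound in (3). This shows that conditioning on $Y_{\le n}$ instead of $Y_{1:n}$ changes $v_n$ by $o(1)$ in mean total variation.

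By the Markov property, $\mathbf E[S_n\mid Y_{\le n},X_n]=\mathbf E[S_n\mid\mathcal T,X_n]$. Proposition 4.4(i) then gives
$$\mathbf E\Big\|v_n-\frac1k\sum_i\Delta_n^i\,p_n^i\Big\|\to0.$$
Taking total masses gives the first limit in $L^1$, hence in $L^2$ by uniform integrability. The second follows from $w_n/\sqrt n=v_n-v_n(E)p_n$ and (2).

The $p_n^i$ are mutually singular, so $\|w_n\|/\sqrt n$ converges in law to $k^{-1}\sum_i|\Delta^i-\bar\Delta|$. Also $I-\bar I=k^{-1}\sum_i\operatorname{Cov}(\Delta^i-\bar\Delta)$. Hence (b), (c) and (d) are equivalent. They imply (a), by Theorem 4.1.

Conversely, under (a) the product $L(u)L(-u)$ is a.s. constant, and so is
$$\Big(\frac1k\sum_ie^{u^*\Delta^i}\Big)\Big(\frac1k\sum_ie^{-u^*\Delta^i}\Big).$$
The support of $\Delta$ contains the origin, so this constant is one. The equality case of the Cauchy–Schwarz inequality shows that the $u^*\Delta^i$ coincide. This holds for every $u$, which gives (b). ∎

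## 6. Maximum Likelihood and Bayes Estimation

Let $\Theta$ be a compact box with $\theta_0$ in its interior. The likelihood is computed with a fixed initial law $p\ll\mu$.

**Assumption D.**

(i) There are invariant laws $\mu_\theta$ such that $\|Q_\theta^n(x,\cdot)-\mu_\theta\|\le V(x)\rho_0^n$ for all $\theta\in\Theta$, and $p(V)+\sup_\theta\mu_\theta(V)<\infty$.

(ii) $\Pi_\theta(x;\cdot)$ has a positive density $\pi_\theta(x,\cdot)$ with respect to $\Pi(x;\cdot)$, which is continuously differentiable in $\theta$. For some $a>\max(d,2)$,
$$\sup_{\theta,n}\mathbf E_{\theta,p}|\nabla\log\pi_\theta(X_{n-1},Y_n,X_n)|^a<\infty.$$

(iii) For $\theta\ne\theta_0$, the stationary law of $Y$ differs from that at $\theta_0$. The matrix $I$ is nonsingular.

Condition (ii) allows zeros in the model, provided they do not move with $\theta$. Condition (iii) bears on $I$, and the Fisher information rate $\bar I$ may be singular. If $u^*Iu=0$, then $L(u)=1$, and no test can distinguish $\theta_0+u/\sqrt n$ from $\theta_0$.

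Put $L_n(u)=0$ when $\theta_0+u/\sqrt n\notin\Theta$, and let $\hat\theta_n$ be a measurable maximizer of the likelihood.

**Theorem 6.1.** *Under Assumptions A, B, C and D, for every $r>0$,*
$$\sup_u\,(1+|u|)^r\,|L_n(u)-\tilde L_n(u)|\to0\quad\text{in }\mathbf P_p\text{-probability}.$$
*Moreover, under $\mathbf P_p$:*

(i) *Each moment of $\sqrt n\,|\hat\theta_n-\theta_0|$ is bounded in $n$. If $L$ has a.s. a unique maximizer, then $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to it.*

(ii) *The statistic $2\log\sup_uL_n(u)$ converges in law to $2\log\sup_uL(u)$.*

(iii) *For a continuous prior density which is positive at $\theta_0$, the posterior law of $\sqrt n(\theta-\theta_0)$ is at total variation distance $o_{\mathbf P_p}(1)$ from the mixture of the laws $\mathcal N(I^{-1}\Delta_n^i,I^{-1})$, with weights proportional to $c^i\exp\{\frac12(\Delta_n^i)^*I^{-1}\Delta_n^i\}$.*

(iv) *Under the equivalent conditions of Theorem 5.1, the limits in (i) and (ii) are $\mathcal N(0,I^{-1})$ and $\chi_d^2$.*

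The proof is in Appendix C. Example 4.3 satisfies Assumption D. In that example the MLE converges at rate $\sqrt n$ although the Fisher information is zero. The limit in (ii) has an atom at zero of mass $\mathbf P[|\Delta^1|\le1]$, so Wilks' theorem fails.

## Appendix A. Proof of Proposition 3.4

*Step 1. Good blocks.* Let $\eta=1/(4(k+1))$. Define the *bridge* of the block $[0,2m]$ as
$$\beta_m=\mathcal L(X_m\mid X_0,X_{2m},Y_{1:2m})=\mathcal L(X_m\mid\mathcal T,X_0,X_{2m}).$$
We claim that for large $m$ there are measures $\zeta^1,\dots,\zeta^k$, depending only on $Y_{1:2m}$, such that
$$\mathbf P\big[\min_i\|\beta_m-\zeta^i\|>\tfrac12\big]\le\eta.\tag{7}$$

By (4), the law of $(X_0,X_m,X_{2m})$ given $\mathcal T$ is within $4b_m$, in mean, of the product of its marginals. Hence (1) gives
$$\mathbf E\|\beta_m-\mathcal L(X_m\mid\mathcal T)\|\le8b_m.$$
Now shift the middle of the block to time $0$. The law $\mathcal L(X_0\mid\mathcal T)$ is one of the $k$ measures $k\mathbf 1_{A_0^i}\,\mathcal L(X_0\mid Y)$. By (3), $\mathcal L(X_0\mid Y)$ is approximated in mean by $\mathcal L(X_0\mid Y_{1-m:m})$. Each event $[X_0\in A_0^i]$ is approximated in probability by events in $\sigma(X_0,Y_{1-m:0})$. Since $b_m\to0$, these approximations prove (7).

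Fix such an $m$, and consider the first $K=\lfloor n/2m\rfloor$ consecutive blocks of length $2m$. A block is *good* if its bridge is within $\frac12$ of one of its measures $\zeta^i$, and *bad* otherwise.

Suppose that $k+1$ hidden paths have the same observations, and that a block is good for all of them. Then two of their bridges are at distance at most one. The Hellinger affinity $\int\sqrt{d\beta\,d\beta'}$ of these two bridges is at least $\frac12$.

*Step 2. Bad blocks are rare.* Let $B_n$ be the event that more than $2\eta K$ blocks are bad. Given the states at the endpoints, the blocks are independent, and each is bad with a probability which depends on its two endpoints.

We apply Hoeffding's inequality conditionally on the endpoints. To the sum of the conditional probabilities we apply the theorem of Dedecker and Gouëzel [DG]: for a stationary geometrically ergodic chain, a function with bounded differences $l_j$ deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(C\sum_jl_j^2)\}$. With (7), this gives $\mathbf P(B_n)\le C\rho^n$.

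*Step 3. Exchanging endpoints.* Fix the observations and one block. Let $N=N_1N_2$ be the kernel of the conditional chain across the block, split at the midpoint. Let $\beta_{xz}$ be the bridge from $x$ to $z$. For fixed $x,x'$, we claim that
$$N(x,dz')N(x',dz)\ge\Big(\int\sqrt{d\beta_{xz}\,d\beta_{x'z'}}\Big)^2N(x,dz)N(x',dz').\tag{8}$$

Let $h,h'$ be the densities of $N_1(x,\cdot)$ and $N_1(x',\cdot)$ with respect to their sum $\lambda_1$. Disintegrate $\lambda_1(dv)N_2(v,dz)=\lambda_2(dz)R_z(dv)$. Then
$$N(x,dz)=R_z(h)\lambda_2(dz),\qquad\beta_{xz}=\frac{h\,R_z}{R_z(h)},$$
and similarly for $x'$. Inequality (8) reduces to
$$\Big(\int\sqrt{hh'}\,\sqrt{dR_z\,dR_{z'}}\Big)^2\le R_{z'}(h)\,R_z(h'),$$
which is the Cauchy–Schwarz inequality.

*Step 4. Cancellation.* Run $k+1$ independent copies of the conditional chain, from the law $\boldsymbol\alpha=\alpha_0\otimes\dots\otimes\alpha_k$. Let $\mathbf N_b$ be their joint kernel across block $b$. Let $\mathbf S_b^{ij}$ be the infimum of $\mathbf N_b$ and its image under the exchange of the arrival coordinates $i$ and $j$. Define
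$$\mathbf N_b'=\mathbf N_b-(k+1)^{-2}\sum_{i<j}\mathbf S_b^{ij}.$$
Then $0\le\mathbf N_b'\le\mathbf N_b$. By Step 1 and (8), we have $\mathbf N_b'\le(1-\delta)\mathbf N_b$ on the transitions for which the block is good for all copies, where $\delta=1/(4(k+1)^2)$.

Any measure obtained by applying $\mathbf S_b^{ij}$ is symmetric in the coordinates $i$ and $j$. It remains so under the later product kernels, and its antisymmetrization is zero. We may therefore replace $\mathbf N_1,\dots,\mathbf N_K$ successively by $\mathbf N_1',\dots,\mathbf N_K'$, without changing the antisymmetrized law at time $n$. Hence
$$\|\alpha_0M\wedge\dots\wedge\alpha_kM\|\le(k+1)!\,\|\boldsymbol\alpha\mathbf N_1'\cdots\mathbf N_K'\|.$$

If no copy lies in $B_n$, at least $K-2\eta K(k+1)=K/2$ blocks are good for all copies. The last mass is therefore at most $(1-\delta)^{K/2}+\sum_i\Phi(\alpha_i)$. ∎

## Appendix B. Proof of Proposition 4.4

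*Step 1. The conditional mean.* Suppose first that $s$ is bounded. Put $m_j=\mathbf E[s_j\mid\mathcal T]$ and $P_j=\mathbf E[\cdot\mid\mathcal G_j]-\mathbf E[\cdot\mid\mathcal G_{j-1}]$. We have $\mathbf E[s_j\mid\mathcal G_{j-1}]=0$. By (4) and Theorem 3.1,
$$\|m_j-\mathbf E[s_j\mid\mathcal G_{j+l}]\|_2\le C\rho^l.$$
Hence $m_j=\sum_{l\ge0}P_{j+l}s_j$, with $\|P_{j+l}s_j\|_2\le C\rho^l$. The variables
$$D_j=\sum_{l\ge0}P_js_{j-l}$$
are stationary martingale differences for $(\mathcal G_j)$. For each $l$, at most $2l$ terms fail to cancel in $\sum_{j=1}^n(m_j-D_j)$. So this sum is bounded in $L^2$.

Write $D_j=D_j^\kappa$, where the $D_j^i$ are functions of $Y_{\le j}$. Define
$$\Delta_n^i=n^{-1/2}\sum_{j=1}^nD_j^i,\qquad I=\mathbf E[D_1D_1^*].$$

*Step 2. The conditional fluctuation.* Let $e_j=s_j-m_j$ and $\mathcal H_j=\mathcal T\vee\sigma(X_{\le j})$. By (4) and Theorem 3.1,
$$\|\mathbf E[e_j\mid\mathcal T,X_{j+l}]\|_2+\|\mathbf E[e_j\mid\mathcal H_{j-l}]\|_2\le C\rho^l.$$
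The bound on the first term proves (i).

The bound on the second shows that $z_j=\sum_{l\ge1}\mathbf E[e_{j+l}\mid\mathcal H_j]$ converges in $L^2$. The variables $e_j'=e_j+z_j-z_{j-1}$ are then stationary martingale differences for $(\mathcal H_j)$. Their covariance is $J-I$, because $\sum_je_j$ and $\sum_jm_j$ are orthogonal.

Since $\mathcal T\subset\mathcal H_0$, the $e_j'$ remain martingale differences under almost every conditional law given $\mathcal T$. The ergodic theorem gives the convergence of their averaged conditional covariances, and the conditional Lindeberg condition, almost surely. The martingale central limit theorem under these conditional laws proves (ii).

*Step 3. Square integrable $s$.* The map $s\mapsto D_1$ is linear, and it is a contraction in $L^2$, since $I\le J$. For each $n$, the map $s\mapsto S_n/\sqrt n$ is an isometry. Bounded functions with $\mathbf E[s_1\mid X_0]=0$ are dense among the square integrable ones with this property. So $D_j$, (i) and (ii) extend by continuity.

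*Step 4. The joint law of the phases.* Because $\kappa$ is independent of $Y$, each sequence $(D_j^i)_{j\ge1}$ consists of martingale differences for the *same* filtration $\sigma(Y_{\le j})$.

List the phases in a uniformly random order, independent of $Y$. The resulting sequence of vectors $(D_j^i)_{i\le k}$ is stationary. By the ergodic theorem, the block matrix
$$\Big(\frac1n\sum_{j=1}^nD_j^i(D_j^l)^*\Big)_{i,l\le k}$$
converges a.s. to some $\Sigma(Y)$. Also $n^{-1/2}\max_{j\le n}|D_j^i|\to0$ in $L^2$. Under these two conditions, the martingale central limit theorem [HH, Theorem 3.2] shows that $\Delta_n$ converges stably to a vector which is $\mathcal N(0,\Sigma(Y))$ given $Y$.

A shift of time changes the pair $(\Sigma(Y),\kappa)$ only by a renumbering of the phases. By ergodicity, the orbit of this pair under permutations is deterministic. Hence a renumbering depending on $Y$ turns $\Sigma(Y)$ into a constant matrix $\Sigma$.

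Given $Y$, the index $\kappa$ takes every value. So all the pairs $(\Sigma,i)$ lie in one orbit, which means that the stabilizer of $\Sigma$ is transitive. Finally, the diagonal block of index $\kappa$ is $\lim n^{-1}\sum_jD_jD_j^*=I$. This proves (iii). ∎

## Appendix C. Proof of Theorem 6.1

*Step 1. Equicontinuity.* Let $\Lambda_n(u)=\prod_{j\le n}\pi_\theta(X_{j-1},Y_j,X_j)$, where $\theta=\theta_0+u/\sqrt n$. Then $L_n(u)=\mathbf E_p[\Lambda_n(u)\mid Y_{1:n}]$.

By Assumption D(ii) and Fubini's theorem, the identity $\int\pi_\theta\,d\Pi(x;\cdot)=1$ can be differentiated in the weak sense. So the summands of the complete score are martingale differences under $\mathbf P_{\theta,p}$, for almost every $\theta$. Burkholder's inequality gives
$$\mathbf E_p|\nabla_u\Lambda_n^{1/a}(u)|^a=a^{-a}n^{-a/2}\,\mathbf E_{\theta,p}\Big|\sum_{j\le n}\nabla\log\pi_\theta(X_{j-1},Y_j,X_j)\Big|^a\le C.$$

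Let $\gamma=1-d/a$, and let $[\cdot]_\gamma$ be the Hölder seminorm on a unit cube contained in $\sqrt n(\Theta-\theta_0)$. Morrey's inequality bounds $\mathbf E_p[\Lambda_n^{1/a}]_\gamma^a$ by a constant. Since $L_n^{1/a}$ is the conditional $L^a$ norm of $\Lambda_n^{1/a}$, Minkowski's inequality gives
$$\mathbf E_p[L_n^{1/a}]_\gamma^a\le C,\tag{9}$$
uniformly in $n$ and in the cube. With Theorem 4.1, it follows that $L_n-\tilde L_n\to0$ in probability, uniformly on compact sets.

*Step 2. Separation.* By Scheffé's lemma and Assumption D(i), both $\mu_\theta$ and the stationary laws of $Y_{1:m}$ are continuous in $\theta$ for total variation. We claim that there is an $\eta>0$ with the following property. For each $\theta\ne\theta_0$, there is an $m\le C|\theta-\theta_0|^{-2}$ such that the stationary laws of $Y_{1:m}$ at $\theta$ and at $\theta_0$ are at distance at least $\eta$.

Near $\theta_0$, take $m=\lceil|\theta-\theta_0|^{-2}\rceil$. Along any sequence $\theta\to\theta_0$, we may extract a subsequence on which $\sqrt m(\theta-\theta_0)$ tends to a unit vector $u$. Apply Theorem 4.1 with $p_\theta=\mu_\theta$. The lower limit of the distance is at least $\mathbf E|L(u)-1|$, computed with uniform weights. This is positive, since $u^*Iu>0$ makes $L(u)$ unbounded. So the distance is bounded below near $\theta_0$.

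Away from $\theta_0$, the claim follows from identifiability, continuity and compactness.

*Step 3. Tests.* For $\theta=\theta_0+u/\sqrt n$, choose an event of $Y_{1:m}$ whose two stationary probabilities differ by at least $\eta/2$. Test $\theta_0$ against $\theta$ by the frequency of this event over the last $K=\lfloor n/2m\rfloor$ blocks of length $m$. Note that $K\ge|u|^2/C-1$.

Under either parameter, the joint law of these blocks is within $C\rho^n$ of the stationary one. Under the stationary law, the strong mixing coefficients of the block sequence decay geometrically, uniformly in $\theta$ and $m$. For bounded centered variables with this property, a sum of $K$ terms has $2l$-th moment at most $C_lK^l$ for every integer $l$; see [R, Chapter 2].

Since $|u|\le C\sqrt n$, both error probabilities are $O((1+|u|)^{-A})$ for every $A$. Splitting according to the outcome of the test gives, for $0<t\le1$,
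$$\mathbf P_p[L_n(u)\ge t]\le C_A\,t^{-1}(1+|u|)^{-A}.\tag{10}$$

*Step 4. Tails.* Take a unit cube in $\sqrt n(\Theta-\theta_0)$ at distance $R\ge1$ from the origin, and a grid of mesh $\delta$ in it. By (9) and (10),
$$\mathbf P_p\big[\sup_{\rm cube}L_n\ge t\big]\le C_A\,t^{-1}\big(\delta^{-d}R^{-A}+\delta^{\gamma a}\big).$$
Take $t$ and $\delta$ to be suitable negative powers of $R$, choose $A$ large, and sum over a covering by cubes. For every $r$ we obtain, uniformly in large $n$,
$$\mathbf P_p\Big[\sup_{|u|\ge R}|u|^rL_n(u)\ge1\Big]\le C_rR^{-r}.\tag{11}$$

The functions $\tilde L_n$ have Gaussian tails with tight coefficients. Step 1 and (11) therefore prove the weighted uniform convergence. Since $L_n(0)=1$, inequality (11) also bounds the moments of $\sqrt n\,|\hat\theta_n-\theta_0|$.

The rest of (i), and (ii), follow from the continuous mapping theorem. The weighted convergence implies convergence in $L^1(du)$, and completing the square in $\tilde L_n$ gives (iii). In case (iv), $L(u)=\exp\{u^*\Delta^1-\frac12u^*Iu\}$. This function is maximal at $I^{-1}\Delta^1$, where $2\log L=(\Delta^1)^*I^{-1}\Delta^1$. ∎
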